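# Unconditional Time Lower Bounds for Exact Optimal Extensive-Form Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player games with perfect recall and no chance moves, a welfare-maximizing extensive-form correlated equilibrium (EFCE) can be computed in polynomial time. The standard methods store one number per relevant sequence pair, and a game with $N$ nodes can have $\Theta(N^2)$ such pairs. We show that for exact equilibria and deterministic algorithms, a polynomial overhead is unavoidable. Multitape Turing machines need $N^2/\mathrm{polylog}\,N$ time to compute the optimal welfare. Word RAMs cannot compute it in time $O(N^a)$ and space $O(N^b)$ when $a,b\ge1$ and $a+b<3$. In particular, time $O(N^{3/2-\varepsilon})$ is impossible with any amount of memory. These bounds use no complexity assumption. They hold for games of depth five with payoffs in $\{-2,\dots,2\}$ whose optimal welfare is either 0 or 1. The proofs use a game of size $O(m+s)$ to enforce $m$ linked copies of a linear system of size $s$.

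## 1 Introduction

Extensive-form correlated equilibrium (von Stengel & Forges, 2008) models a mediator who recommends moves one at a time. Maximizing social welfare over EFCEs is NP-hard in general, but it is a polynomial-size linear program in two-player games with no chance moves. Farina et al. (2019) made this case practical with a regret minimizer whose iterations take time linear in the number of *relevant sequence pairs*. Farina & Sandholm (2020) extended that method to triangle-free games, and Zhang et al. (2022) gave parameterized algorithms for general games. Cheval et al. (2025) survey the complexity of optimal correlation and settle most of the harder cases.

The number of relevant sequence pairs can be quadratic in the number $N$ of nodes. One might hope that this is an artifact of the representation, and that a better method would run in nearly linear time. To our knowledge, no earlier result rules this out unconditionally.

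In this paper, we rule it out for deterministic algorithms that compute the optimal welfare of an exact EFCE. We show that a game with $\tilde O(n)$ nodes can simulate $n^2$ steps of any multitape Turing machine. Such machines therefore need $N^2/\mathrm{polylog}\,N$ time (Theorem 1), which matches the worst-case number of relevant sequence pairs up to logarithmic factors. A second simulation gives a time-space tradeoff for word RAMs (Theorem 2). It excludes time $O(N^{2-\varepsilon})$ in nearly linear space, and time $O(N^{3/2-\varepsilon})$ in any space. The results do not cover approximate equilibria, so they do not bound the time that a regret minimizer needs to reach a given accuracy.

Few natural problems in P have unconditional polynomial lower bounds. Our overall strategy, simulation followed by diagonalization, is the one used for pebble games by Adachi et al. (1984) and Berkholz (2012). The usual simulations of computation by linear programs (Dobkin et al., 1979) give no such bound, because the program is at least as long as the computation. We cut the computation into blocks, as Hopcroft et al. (1977) and Williams (2025) do to save space, and we describe only one block in the game. The incentive constraints then replicate that description. The copies can exchange only a constant number of reals each, and the main technical task is to make this suffice.

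## 2 Preliminaries

All games have two players, perfect recall and no chance moves. A game is given as a list of its $N$ nodes, with their information sets and payoffs. The notation $\tilde O(\cdot)$ hides polylogarithmic factors.

### 2.1 Extensive-Form Correlated Equilibria

A mediator draws a pair of pure strategies from a distribution $\mu$. Whenever a player reaches an information set, she is told the action that her strategy prescribes there. A *deviation* consists of a trigger $(I,a)$ and a pure continuation strategy. The deviator obeys until she is told to play $a$ at $I$, and uses the continuation from $I$ onward. The distribution $\mu$ is an *EFCE* if no deviation increases the deviator's expected payoff against an obedient opponent. Every game has an EFCE. We write $\mathrm{opt}(\Gamma)$ for the largest expected sum of payoffs in an EFCE of $\Gamma$.

A *sequence* is a pair $(I,a)$ or the empty sequence. Two sequences of different players form a *relevant pair* if one is empty or some play passes through both information sets. The *correlation plan* of $\mu$ lists, for each relevant pair, the probability that the drawn strategies prescribe both sequences.

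**Definition 1.** A game $\Gamma$ is *simple* if every play has at most five moves, all payoffs lie in $\{-2,\dots,2\}$, and $\mathrm{opt}(\Gamma)\in\{0,1\}$. An algorithm *solves the welfare problem* if it outputs $\mathrm{opt}(\Gamma)$ on every simple game.

A simple game is encoded in $O(N\log N)$ bits.

### 2.2 Models of Computation

All machines are deterministic. A *word RAM* on inputs of length $n$ has $O(\log n)$-bit words, indirect addressing, and finitely many word operations, each computable in time polynomial in the word length. Its *space* is the number of distinct cells that it uses. All our reductions run on multitape Turing machines.

We use one external result, the time hierarchy theorem (Hennie & Stearns, 1966). Together with linear speedup, it gives a language that a multitape Turing machine decides within $n^2$ steps for all large $n$, and that no such machine decides in time $O(n^2/\log^2 n)$.

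## 3 Replication: Enforcing Many Copies of a Linear System in a Small Game

A *linear system* is a finite set of weak linear inequalities with integer coefficients, in variables that range over $[0,1]$. We write equations as pairs of inequalities and clear denominators. An inequality with $k$ terms and coefficients of at most $b$ bits has size $kb$. The size $|P|$ of a system $P$ is its number of variables plus the total size of its inequalities.

**Definition 2.** A *replicated system* consists of:

- a linear system $P$, the *template*, with $d$ distinguished variables called *ports*;
- a number $m\ge1$ of *copies* of $P$, on disjoint sets of variables;
- a *linking system* $G$, whose variables are the ports of the copies and possibly some new variables.

It is *feasible* if the copies and $G$ have a common solution. Its size is $|P|+m+|G|$.

Writing out all the copies would take size $m|P|$. This section shows that a game needs only $O(|P|+m+|G|)$ nodes.

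### 3.1 Example

Suppose that Player 2 secretly picks $k\in\{1,2,3\}$. Player 1 then picks either a *copy* $i\in\{1,\dots,m\}$, which pays her 0, or a *test*. After the test, Player 2 announces a bit. Player 1 receives that bit multiplied by $1$, $1$ or $-2$, according to $k$.

Consider a mediator who recommends $k$ and $i$ uniformly and independently. The test is never played, but Player 2's answer to it may be correlated with $i$. Let $y^i_k$ be the probability that the answer is 1, given $i$ and $k$. Player 1 obeys recommendation $i$ exactly when
$$y^i_1+y^i_2\le 2y^i_3 .$$
Thus a test with $O(1)$ nodes imposes $m$ inequalities on disjoint sets of variables. Up to scaling, these variables are entries of the correlation plan.

For a general system, we must also keep variables consistent across tests, link the copies, and force the mediator to behave as intended.

### 3.2 A Game for Every Replicated System

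We first simplify the linking system (see Appendix A for a proof). We write $y^i_j$ for variable $j$ of copy $i$.

**Lemma 1.** Fix $d$. A replicated system of size $s$ with $d$ ports can be converted in time $\tilde O(s)$ into one of size $O(s)$ with $O(1)$ ports that is feasible if and only if the original is, and that has the following form.

1. Each template inequality reads $\gamma_0+\sum_{k=1}^4\gamma_k y_{j_k}\le0$, where $\gamma_0,\dots,\gamma_4$ and $\gamma_0+\gamma_1$ lie in $\{-2,\dots,2\}$.
2. Each linking constraint is a *grounding* $y^i_c=0$ or a *wire* $y^i_c=y^{i'}_c$, where $c$ is a port and $i\ne i'$. Each pair $(i,c)$ occurs in at most one linking constraint.

Take a system in this form. The *colors* are its ports and four new symbols $q_1,\dots,q_4$. For each $i<m$, add a wire between $(i,q_1)$ and $(i+1,q_1)$ if $i$ is odd, and between $(i,q_2)$ and $(i+1,q_2)$ if $i$ is even.

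The *tests* are the following linear forms in formal symbols $p(c)$ and $X(q_k,j)$:

- **(T1)** $\pm(p(q_k)-p(q_1))$, for $k=2,3,4$;
- **(T2)** $\pm(X(q_k,j)-X(q_1,j))$, for $k=2,3,4$ and each template variable $j$;
- **(T3)** $\pm(p(c)-X(q_1,c))$, for each port $c$;
- **(T4)** $\gamma_0\,p(q_1)+\sum_{k=1}^4\gamma_kX(q_k,j_k)$, for each template inequality.

Each test contains at most one $X$-symbol of each color. The game is played as follows.

1. Player 1 plays *in* or *out*. Playing out ends the game with payoffs $(0,-1)$.
2. Player 2 plays *out*, with payoffs $(-1,0)$, or picks a color $c$. Player 1 never observes $c$.
3. Player 1 picks a test or a copy.
4. Suppose that she picks a test. Player 2 receives $-3$, and Player 1 receives the coefficient of $p(c)$. If the test contains a symbol $X(c,j)$, then Player 2 also announces a bit, knowing only $c$ and $j$. Player 1 additionally receives that bit times the coefficient of $X(c,j)$.
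5. Suppose instead that she picks copy $i$. She then names a color.
   - If she does not name $c$, or if $(i,c)$ is grounded, the payoffs are $(-1,-1)$.
   - Otherwise, if $(i,c)$ is on no wire, the payoffs are $(0,0)$.
   - Otherwise, Player 2 learns the wire, but not which of its two ends is $(i,c)$. He may *pass*, with payoffs $(0,0)$, or *bet* on an end. A correct bet pays $(-2,1)$ and an incorrect bet pays $(-2,-1)$.

Finally, we add 1 to all of Player 2's payoffs.

The tests enforce the template, and the bets enforce the wires. Naming the color deters Player 2 from changing it. The two options to play out ensure that an equilibrium can enter the game only in the intended way. Querying a variable while hiding its constraint is familiar from the NP-hardness proof of von Stengel & Forges (2008). Cheval et al. (2025) use similar bets to equalize probabilities.

The analysis in Appendix B yields the following.

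**Proposition 1.** Fix $d$. A replicated system of size $s$ with $d$ ports can be converted in time $\tilde O(s)$ into a simple game $\Gamma$ with $O(s)$ nodes, such that $\mathrm{opt}(\Gamma)=1$ if and only if the system is feasible.

## 4 Computing and Communicating with Linear Inequalities

### 4.1 Sending Many Bits through Two Ports

A copy has constantly many ports, but it must exchange long strings with other copies. Encoding a string as one real number does not work, since a mixture of two strings can have the code of a third. We therefore place the codes on a parabola. The next system uses the inequalities of McCormick (1976) for a product. It is similar in spirit to the compact description of regular polygons by Ben-Tal & Nemirovski (2001).

**Definition 3.** Let $\Lambda\ge3$ be an integer and let $\delta=2^{-\Lambda}$. The *packer* with *bits* $b_1,\dots,b_L\in[0,1]$ and *spacing* $\Lambda$ consists of the equations $x_{L+1}=v_{L+1}=0$ and, for $j=1,\dots,L$, the constraints
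$$x_j=\tfrac12b_j+\delta x_{j+1},\qquad v_j=\tfrac14b_j+\delta z_j+\delta^2v_{j+1},$$
$$0\le z_j\le b_j,\qquad 0\le x_{j+1}-z_j\le1-b_j .$$
Its *code* is the pair $(x_1,v_1)$.

A packer has size $O(L\Lambda)$. The following lemma is proved in Appendix C.

**Lemma 2.**

1. For each $b\in\{0,1\}^L$, the packer has exactly one solution with bits $b$. The zero string has code $(0,0)$.
2. Let $b,b'\in[0,1]^L$ be the bits of two solutions with the same code. For every $b^*\in\{0,1\}^L$,
$$\sum_{j=1}^L4^{-\Lambda j}\,|b'_j-b^*_j|\;\le\;3\sum_{j=1}^L4^{-\Lambda j}\,|b_j-b^*_j| .$$

In particular, if $b$ is Boolean then $b'=b$. We need the full inequality when two copies hold a conversation, so that later bits of a string depend on the replies to its earlier bits.

### 4.2 Linear Systems with Random Access

A *program* has a state of $\mathrm{polylog}\,n$ bits and a memory whose cells and addresses have $\mathrm{polylog}\,n$ bits. Both are initially zero. In each step, it reads a fixed positive number of input bits and the cell named by its state. It then updates the state and that cell, and writes a fixed number of output bits. A step is computed by a Boolean circuit that can be constructed in time $\mathrm{polylog}\,n$.

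The next two lemmas adapt the simulation of RAMs by cyclic circuits, due to Heath et al. (2023) and Heath (2023), to linear inequalities. Appendix D gives complete proofs.

**Lemma 3.** Given a program that runs for $\tilde O(n)$ steps, one can construct in time $\tilde O(n)$ an integer $D=\mathrm{polylog}\,n$ and a linear system with a variable for every input and output bit. The following hold for every run of the program.

1. Some solution gives all input and output variables their values in the run.
2. Take any solution, and define the *error* of an input or output variable as its distance from its value in the run. Let $e_t$ be the largest error of an input of step $t$. Then each output of step $t$ has error at most $\max_{t'\le t}2^{D(t-t'+1)}e_{t'}$.

**Lemma 4.** For $m\le2^h$, one can construct in time $2^h\,\mathrm{poly}(h)$ a linear system whose variables include the bits of $m$ addresses $\pi(1),\dots,\pi(m)\in\{1,\dots,2^h\}$, stored values $s_1,\dots,s_{2^h}\in[0,1]^2$, and replies $r_1,\dots,r_m\in[0,1]^2$. It has the following properties.

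1. For any distinct addresses and any stored values, some solution has $r_i=s_{\pi(i)}$ for all $i$.
2. In any solution in which the first $i$ addresses have Boolean bits and are distinct, $r_i=s_{\pi(i)}$.

Part 2 assumes nothing about the later addresses, whose bits may be fractional. This allows us to argue by induction on time.

## 5 Simulating Long Computations in Small Games

In both simulations, the template is a system from Lemma 3 with packers attached to its input and output strings. The codes of these packers are the ports. Unused input bits are fixed to zero. By Lemmas 2 and 3, a copy whose input ports hold the codes of Boolean strings must hold the codes of the correct results at its output ports.

### 5.1 Multitape Turing Machines

Let $M$ be a machine with $k$ two-way infinite tapes, and let $x$ be an input of length $n$. Divide each tape into *pages* of $n$ cells. For each tape, keep a window of three consecutive pages, and keep the pages to its left and right on two stacks.

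A stack is a linked list of *records*, each consisting of a page and a pointer. The zero record represents a blank page with a null pointer. A *frame* contains the state of $M$, the windows, the head positions, the pointers to the tops of the stacks, and counters for rounds and steps. Frames and records have $O(n)$ bits, and the initial frame contains $x$.

The computation proceeds in $m=(k+1)n$ *rounds*. Round $i$ does one of two things.

- If some head is outside its middle page, the round shifts the first such window by one page. It pops the entering page from one stack, and pushes the departing page onto the other as record $i$.
- Otherwise, it simulates $n$ further steps, unless $M$ has halted or $n^2$ steps have been simulated. The heads stay inside their windows. Record $i$ is zero and is never used.

At most $k$ shifts occur in a row, so $m$ rounds suffice for $n^2$ steps.

Let $\pi(i)$ be the number of the record popped in round $i$. If there is no pop, or the stack is empty, let $\pi(i)=m+i$ and regard that record as zero. These addresses are distinct, and $\pi(i)$ is determined by frame $i-1$. A single program with $\tilde O(n)$ steps computes the map
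$$(\text{frame }i-1,\ \text{record }\pi(i))\ \longmapsto\ (\text{frame }i,\ \text{record }i,\ \pi(i+1)).$$
Attaching five packers of spacing 3 gives a template with ten ports. We use one copy per round.

The linking system contains the system of Lemma 4, with $2m<2^h\le4m$, and the following constraints.

- The frame output of each copy but the last equals the frame input of the next.
- The record output of copy $i$ equals $s_i$, and its record input equals $r_i$. For $j>m$, $s_j=(0,0)$.
- For $i<m$, the bits of $\pi(i+1)$ form a packer whose code is the address output of copy $i$.
- The bits of $\pi(1)$ are fixed, and a packer with fixed bits supplies the initial frame.
- One more packer shares its code with the last frame output. Its bits must indicate acceptance.

If $M$ accepts $x$ within $n^2$ steps, the true computation gives a solution, by part 1 of Lemmas 2, 3 and 4.

Conversely, take any solution, and suppose that copies $1,\dots,i-1$ have the correct output codes. By Lemma 2, the addresses $\pi(1),\dots,\pi(i)$ are correct. By Lemma 4, copy $i$ receives $s_{\pi(i)}$. This is the correct code, since $\pi(i)<i$ or $\pi(i)>m$. Copy $i$ also receives the correct frame, so its outputs are correct. By induction the last frame is correct, and $M$ accepts within $n^2$ steps.

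The template, the number of copies and the linking system all have size $\tilde O(n)$. Proposition 1 now gives the following.

**Proposition 2.** For every multitape Turing machine $M$, there is an $\tilde O(n)$-time reduction that maps an input $x$ of length $n$ to a simple game $\Gamma_x$, such that $\mathrm{opt}(\Gamma_x)=1$ if and only if $M$ accepts $x$ within $n^2$ steps.

Apply this to the language of Section 2.2. For some constant $g$, the games have $O(n\log^gn)$ nodes. Solving the welfare problem in time $O(N^2/\log^{2g+2}N)$ would decide that language in time $O(n^2/\log^2n)$. We obtain:

**Theorem 1.** There is a constant $c$ such that no deterministic multitape Turing machine solves the welfare problem in time $O(N^2/\log^cN)$.

**Remark 1.** The welfare problem is a linear program with $O(N^2)$ nonzero coefficients. The constraints on correlation plans account for $O(N^2)$, and each trigger accounts for $O(N)$. An exponent above 2 in Theorem 1 would therefore give a superlinear lower bound for sparse linear programming itself.

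### 5.2 Word RAMs

Theorem 1 says nothing about RAMs, since simulating a RAM on a Turing machine may square its running time. We give a separate simulation, in which many copies run at the same time and communicate interactively.

Fix a word RAM $M$ and rationals $\alpha,\beta\ge1$ with $\alpha+\beta\le3$. We stop $M$ and reject if it exceeds $n^\alpha$ steps or $n^\beta$ cells. Storing its cells in a binary trie confines its memory to $\tilde O(n^\beta)$ consecutive addresses, with logarithmic slowdown.

Distribute this memory among the leaves of a complete binary tree, with $n$ cells per leaf. The tree has $\tilde O(n^{\beta-1})$ nodes. Its root holds the input and executes $M$. In one *tick*, every node sends a bit to each neighbor, then receives their bits, and then computes for $\mathrm{polylog}\,n$ steps.

A memory request travels down the tree, each internal node consuming one bit of the leaf's index, and the reply travels back up. This takes $\mathrm{polylog}\,n$ ticks. After $\tilde O(n^\alpha)$ ticks, the root holds the verdict. A node's configuration, including its role, has $\tilde O(n)$ bits. There are only three initial configurations: root, internal node and leaf.

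Divide time into *epochs* of $n$ ticks. One program with $\tilde O(n)$ steps reads a node's configuration, executes an epoch, and writes the new configuration. We let each tick take exactly $r=\mathrm{polylog}\,n$ steps. The first of these writes the outgoing bits, and the second reads the incoming bits.

Apply Lemma 3 and attach eight packers. Two hold the old and new configurations. The other six hold the $n$-bit strings sent to and received from the three neighbors. All have spacing
$$\Lambda=Dr+\lceil\log_2n\rceil+3 .$$
We use one copy for each node and epoch, which makes $\tilde O(n^{\alpha+\beta-2})\le\tilde O(n)$ copies.

The linking system equates the codes at the two ends of each channel, and passes each configuration code to the next epoch. Channels from missing neighbors have code $(0,0)$. Three packers with fixed bits supply the initial configurations. A last packer requires the root's final configuration to accept. If $M$ accepts within its limits, the true execution gives a solution.

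The converse needs care, because the constraints form cycles. The code that carries the first bit of a channel also carries bits that depend on the replies to it. We show that errors contract around these cycles.

Take any solution and an epoch whose starting configurations are correct. Measure errors against the true execution. Let $\sigma_j$ and $\rho_j$ be the largest errors, over all nodes, of the bits sent and received in tick $j$. Put
$$\nu=\max_{j\le n}4^{-\Lambda j}\rho_j,\qquad\theta=2^{Dr}4^{-\Lambda}<\frac1{3n}.$$
Bits are sent before they are received within a tick. Lemma 3 therefore gives $\sigma_1=0$ and $\sigma_j\le\max_{j'<j}2^{Dr(j-j')}\rho_{j'}$ for $j>1$. Since $\theta^{j-j'}\le\theta$ whenever $j'<j$,
$$4^{-\Lambda j}\sigma_j\le\theta\nu\qquad\text{for every }j.$$
Applying Lemma 2 to each channel gives, for every $j$,
$$4^{-\Lambda j}\rho_j\le3\sum_{j'=1}^n4^{-\Lambda j'}\sigma_{j'}\le3n\theta\nu .$$
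Thus $\nu\le3n\theta\nu$, which forces $\nu=0$. All inputs in the epoch are then correct, and so are the new configurations. Induction over the epochs shows that $M$ accepts within its limits. With Proposition 1, this proves the following.

**Proposition 3.** For every word RAM $M$ and all rationals $\alpha,\beta\ge1$ with $\alpha+\beta\le3$, there is an $\tilde O(n)$-time reduction that maps an input $x$ of length $n$ to a simple game $\Gamma_x$, such that $\mathrm{opt}(\Gamma_x)=1$ if and only if $M$ accepts $x$ within time $n^\alpha$ and space $n^\beta$.

Suppose now that a word RAM $A$ solves the welfare problem in time $O(N^a)$ and space $O(N^b)$, where $a,b\ge1$ and $a+b<3$. Choose rationals $\alpha>a$ and $\beta>b$ with $\alpha+\beta\le3$.

Define a word RAM $M$ as follows. On input $x$, it reads the description of a Turing machine from the beginning of $x$ and runs that machine on $x$. It runs $A$ on the result, and accepts if and only if $A$ outputs 0. We give $M$ words long enough to run $A$ on inputs of length $n^2$.

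Let $R$ be the reduction of Proposition 3 for $M$, $\alpha$ and $\beta$. Let $x$ be a description of $R$, padded to length $n$. On this input, $M$ constructs $\Gamma_x$ and halts within time $\tilde O(n^a)$ and space $\tilde O(n^b)$. For large $n$, these are below $n^\alpha$ and $n^\beta$. Hence $M$ accepts $x$ if and only if $\mathrm{opt}(\Gamma_x)=1$. By its definition, however, $M$ accepts $x$ if and only if $\mathrm{opt}(\Gamma_x)=0$. This contradiction proves:

**Theorem 2.** Let $a,b\ge1$ and $a+b<3$. No deterministic word RAM solves the welfare problem in time $O(N^a)$ and space $O(N^b)$. In particular, for every $\varepsilon>0$, none solves it in time $O(N^{3/2-\varepsilon})$, and none solves it in time $O(N^{2-\varepsilon})$ and space $N^{1+o(1)}$.

## 6 Conclusions

We showed that deterministic algorithms cannot compute the optimal welfare of an exact EFCE in nearly linear time, even in shallow two-player games with no chance moves. On multitape Turing machines, the lower bound matches the worst-case number of relevant sequence pairs up to logarithmic factors. The same exponent holds on word RAMs with nearly linear space.

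For word RAMs with unrestricted space, we proved only the exponent $3/2$. Proposition 2 suggests that the exponent 2 holds there too, since an $O(N^{2-\varepsilon})$-time algorithm would give truly subquadratic RAM algorithms for every language decidable in quadratic time on a multitape Turing machine. We also leave open unconditional bounds for randomized algorithms and for approximate equilibria.

## References

Adachi, A., Iwata, S., and Kasai, T. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM*, 31(2), 1984.

Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

Berkholz, C. Lower bounds for existential pebble games and $k$-consistency tests. In *LICS*, 2012.

Cheval, V., Horn, F., Paul, S., and Shirmohammadi, M. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509, 2025.

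Dobkin, D., Lipton, R. J., and Reiss, S. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2), 1979.

Farina, G. and Sandholm, T. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. In *NeurIPS*, 2020.

Farina, G., Ling, C. K., Fang, F., and Sandholm, T. Efficient regret minimization algorithm for extensive-form correlated equilibrium. In *NeurIPS*, 2019.

Heath, D. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

Heath, D., Kolesnikov, V., and Ostrovsky, R. Tri-state circuits: A circuit model that captures RAM. In *CRYPTO*, 2023.

Hennie, F. C. and Stearns, R. E. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4), 1966.

Hopcroft, J., Paul, W., and Valiant, L. On time versus space. *Journal of the ACM*, 24(2), 1977.

McCormick, G. P. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10, 1976.

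von Stengel, B. and Forges, F. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 33(4), 2008.

Williams, R. R. Simulating time with square-root space. In *STOC*, 2025.

Zhang, B. H., Farina, G., Celli, A., and Sandholm, T. Optimal correlated equilibria in general-sum extensive-form games: Fixed-parameter algorithms, hardness, and two-sided column-generation. In *EC*, 2022.

## A Proof of Lemma 1

**Elementary inequalities.** Call the following five kinds of inequality *elementary*:
$$2z\le x+y,\qquad x+y\le2z,\qquad x\le y,\qquad x\le0,\qquad1\le x .$$
They can define the constants 0 and 1 and the average of two variables.

Take an inequality with $k$ terms and $b$-bit coefficients, and rearrange it so that both sides have nonnegative coefficients. Consider a term $ax$ with $a=\sum_{j<b}a_j2^j$. The recurrence $z_0=0$, $z_{j+1}=(z_j+a_jx)/2$ gives $z_b=2^{-b}ax$. Pad both sides with zeros to the same power-of-two number of terms, average each side along a balanced binary tree, and compare the results. This uses $O(kb)$ elementary inequalities, and all new variables lie in $[0,1]$. We may thus assume that $P$ and $G$ are elementary.

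**A colored graph.** Create a *constraint node* for each copy of $P$, whose arguments are its ports, and for each inequality of $G$, whose arguments are its variables. For each argument, create an *occurrence node*. Join it to its constraint node by an edge whose color is the argument's position.

Join the occurrence nodes of each variable in a path, using two further colors alternately. This is a proper edge coloring with $d'=\max\{d,3\}+2$ colors. The system is feasible if and only if the edges can be given values in $[0,1]$ that satisfy each constraint node and agree at each occurrence node.

**The new template.** Each node has one of seven roles: $P$, one of the five elementary inequalities, or equality. The new template has ports $u_1,\dots,u_{d'}$ and $w_1,\dots,w_7$. For each role $\tau$, write its elementary inequalities with $u_c$ as the argument in position $c$, keeping the private variables of $P$. For the equality role, require all the $u_c$ to be equal. Then add $2w_\tau$ to the right-hand side of each inequality of role $\tau$. These inequalities are in force when $w_\tau=0$ and vacuous when $w_\tau=1$.

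Each node becomes a copy with $w_\tau$ grounded, where $\tau$ is its role. Each edge of color $c$ becomes a wire on $u_c$. Feasibility is preserved, and property 2 holds because the coloring is proper. Property 1 holds by inspection: the only inequality with a constant term is $1-x-2w_\tau\le0$. The size is $O(s)$, and the construction requires only scanning and sorting lists. ∎

## B Proof of Proposition 1

Apply Lemma 1 and build the game of Section 3.2. There are $O(1)$ colors and $O(s)$ tests and copies, so the game has $O(s)$ nodes. Plays have at most five moves, and the final payoffs lie in $\{-2,\dots,2\}$. Player 1 remembers her moves. Each later information set of Player 2 follows a single color, so the game has perfect recall.

We analyze the payoffs before the final shift, which does not affect incentives. Call the leaves of item 5 with payoffs $(0,0)$ *good*. All other leaves have negative welfare, and Player 1's move out has welfare $-1$. It suffices to prove two claims.

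**Claim 1.** *If some EFCE plays in with positive probability, then the system is feasible.*

Each player can secure 0 by playing out at her or his first move. Hence both players have nonnegative expected payoff conditional on in. Since welfare is negative except at good leaves, every play that starts with in ends at a good leaf.

Let $p(i,c)$ be the probability that the mediator prescribes in, color $c$ and copy $i$. Let $X(i,c,j)$ be the probability that it also prescribes the answer 1 at Player 2's information set $(c,j)$. Then $0\le X(i,c,j)\le p(i,c)$.

If $(i,c)$ is grounded, then $p(i,c)=0$, since only good leaves are reached. On a wire between $(i,c)$ and $(i',c)$, Player 2 is always told to pass. His two bets gain $\pm(p(i,c)-p(i',c))$, so $p(i,c)=p(i',c)$.

Suppose that Player 1 plays a fixed test whenever she is told to play copy $i$. Her gain is the value of that test at $p(i,\cdot)$ and $X(i,\cdot,\cdot)$. All these values are therefore nonpositive.

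By (T1) and the added wires, $p(i,q_k)$ has a common value $\lambda$ for all $i$ and $k$. If $\lambda=0$, then (T3) makes every $p(i,c)$ zero, contrary to assumption. So we may define $y^i_j=X(i,q_1,j)/\lambda\in[0,1]$. By (T2) and (T4), each $y^i$ satisfies the template. By (T3), $p(i,c)=\lambda y^i_c$ for every port $c$, so the groundings and wires hold.

**Claim 2.** *If the system is feasible, then some EFCE reaches only good leaves.*

Given a solution $y$, set $p(i,q_k)=\lambda$, and set $p(i,c)=\lambda y^i_c$ for each port $c$. Choose $\lambda$ so that these numbers sum to 1. The mediator draws $(i,c)$ from $p$. It tells Player 1 to play in, pick copy $i$ and name $c$. It tells Player 2 to pick $c$, to pass on every wire, and to answer each query about variable $j$ with 1 with probability $y^i_j$.

Only good leaves are reached, so obedience always pays 0. Also, $X(i,q_k,j)=\lambda y^i_j$, so every test has nonpositive value for every $i$.

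Player 1 can receive a positive payoff only from a test. If her trigger is copy $i$, the test gains its value for $i$. If her trigger is in, it gains the sum of these values over $i$. Neither is positive, and no test is available after her other triggers.

Player 2 receives 0 by playing out and $-1$ by changing his color. If he keeps his color, each bet contributes $\pm(p(i,c)-p(i',c))=0$. His query information sets are not reached against an obedient opponent. Thus no deviation is profitable. ∎

## C Proof of Lemma 2

If $b_j\in\{0,1\}$, the inequalities force $z_j=b_jx_{j+1}$. Backward induction then determines all variables, with $x_j\in[0,1]$ and $v_j=x_j^2$. These values satisfy the system, and they all vanish when $b=0$. This proves part 1.

For part 2, let $x^*_j$ be the values in the solution with bits $b^*$. For an arbitrary solution with bits $b$, define
$$f_j=v_j-2x^*_jx_j+(x^*_j)^2,\qquad e_j=|b_j-b^*_j| .$$
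Then $f_{L+1}=0$. Substituting the recurrences gives
$$f_j-\delta^2f_{j+1}=\begin{cases}\tfrac14e_j+\delta\,\big(z_j-e_jx^*_{j+1}\big)&\text{if }b^*_j=0,\\[2pt]\tfrac14e_j+\delta\,\big(e_jx^*_{j+1}-(x_{j+1}-z_j)\big)&\text{if }b^*_j=1.\end{cases}$$
In each case, $\delta$ multiplies the difference of two numbers in $[0,e_j]$. Since $\delta\le1/8$, the right-hand side lies between $e_j/8$ and $3e_j/8$. Telescoping yields
$$\frac18\sum_j\delta^{2(j-1)}e_j\;\le\;f_1\;\le\;\frac38\sum_j\delta^{2(j-1)}e_j .$$
The number $f_1$ depends only on $b^*$ and the code. Apply the lower bound to $b'$ and the upper bound to $b$, and use $\delta^2=4^{-\Lambda}$. ∎

## D Proofs of Lemmas 3 and 4

We follow the architecture of Heath et al. (2023) and Heath (2023). It combines a network that routes requests as they arrive with a memory whose records are read only once.

### D.1 Rules and Boxes

A *rule* derives an *atom* from at most two other atoms, its premises. The *closure* of a set of atoms consists of everything derivable from it. We represent a bit by two atoms, one for each value. A constant bit is supplied by a rule with no premises.

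To obtain a linear system, give each atom a variable. A rule that derives $z$ becomes
$$1-z\le\sum_{\text{premises }u}(1-u).\tag{1}$$
The indicator vector of any closure satisfies (1). Moreover, if some atoms have value 1 in a solution, then so does every atom in their closure. For a bit variable $b$ named in Lemma 3 or 4, we equate its atoms for the values 1 and 0 with $b$ and $1-b$.

A *box* implements a Boolean circuit, with one rule for each row of each gate's truth table. It also has a chain of guard atoms. The first guard is derived from either atom of the first input, and each later guard from the preceding guard and either atom of the next input. Each output atom is derived from the corresponding gate atom and the last guard. Thus a box derives no output while an input is missing. Given exactly one atom of every input, it derives exactly the correct outputs.

### D.2 Routing Requests as They Arrive

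**Claim 3.** *One can construct in time $2^h\mathrm{poly}(h)$ a set of rules and a directed graph with $2^h$ sources and $2^h$ sinks, whose edges are labeled by atoms, with the following property. Let $B_t$ be the closure of the atoms of distinct addresses $\pi(1),\dots,\pi(t)$. The edges with labels in $B_t$ form vertex-disjoint paths from source $i$ to sink $\pi(i)$, for $i\le t$. Moreover, $|B_t\setminus B_{t-1}|\le\mathrm{poly}(h)$.*

*Proof.* Identify addresses with $h$-bit strings. For each binary string $\omega$ of length at most $h$, create a list of $2^{h-|\omega|}$ slots. Each slot is a vertex with atoms for one address. The slots of the empty string are the sources, and source $i$ holds $\pi(i)$. The lists with $|\omega|=h$ are the sinks.

We arrange that the first slots of list $\omega$ hold the supplied addresses with prefix $\omega$, in order of arrival. They fit because they are distinct.

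For $|\omega|<h$ and a bit $\phi$, connect list $\omega$ to list $\omega\phi$ as follows. Call an address *selected* if its next bit is $\phi$. A chain of boxes computes the number $d_p$ of unselected addresses before slot $p$. Here $d_1=0$, and the box at slot $p$ computes $d_{p+1}$ from $d_p$ and the address in that slot.

Create vertices $(\ell,p)$, for $0\le\ell\le h$ and each slot number $p$. Each has atoms for a *packet*, which consists of an address and an $h$-bit counter. The edges are as follows.

- Slot $p$ has an edge to $(0,p)$, labeled by the atom that says that the address in the slot is selected. This edge carries the address and $d_p$.
- For $\ell<h$, vertex $(\ell,p)$ has edges to $(\ell+1,p)$ and, if it exists, to $(\ell+1,p-2^\ell)$. Their labels say that bit $\ell$ of the packet's counter is 0 and 1, respectively. Bit 0 is the least significant.

Each edge has rules that copy the packet's atoms forward, with the label as a second premise. We identify $(h,p)$ with slot $p$ of list $\omega\phi$ whenever that slot exists.

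A packet from slot $p$ is at position $p-(d_p\bmod2^\ell)$ in layer $\ell$. It ends at $p-d_p$, which is its rank among the selected addresses. If $p<p'$ are both selected, then $d_p\le d_{p'}$, and so
$$(d_{p'}\bmod2^\ell)-(d_p\bmod2^\ell)\le d_{p'}-d_p<p'-p .$$
Hence two packets never meet, and unoccupied vertices receive no atoms. Induction on $|\omega|$ gives the stated list contents and paths.

A new address occupies one more slot in each of $h+1$ lists. It adds atoms only along its path, which has length $O(h^2)$, and in the boxes at these slots and their successors. This is $\mathrm{poly}(h)$ atoms. ∎

### D.3 Proof of Lemma 4

Take the inequalities (1) for Claim 3. Attach a pair of variables to every vertex, using $r_i$ at source $i\le m$ and $s_j$ at sink $j$. For an edge with label $z$, require the pairs at its ends to differ by at most $1-z$ in each coordinate.

For part 1, give the atoms the indicator vector of $B_m$. Give all vertices of each path the value at its sink. The paths are disjoint, and all other edges impose no constraint.

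For part 2, every atom of $B_i$ has value 1. The pairs are therefore equal along the path from source $i$ to sink $\pi(i)$. ∎

### D.4 Proof of Lemma 3

Store the program's memory in a binary trie. Each trie node is a record that contains two pointers or the contents of a cell. A null pointer represents an all-zero subtree. The pointer to the root is kept in the state.

To execute a step, read the records on the path to the required cell, keeping them in the state. Apply the step circuit, and write new versions of all these records from the leaf upward. The old versions become unreachable, so no record is read twice.

This replaces each step by a fixed polylogarithmic number of *microsteps*, for a total of $m=\tilde O(n)$. Microstep $i$ reads a record $\pi(i)$, updates the state, writes record $i$, and determines $\pi(i+1)$ if $i<m$. If it needs no record or follows a null pointer, then $\pi(i)=m+i$, which names a zero record. Otherwise $\pi(i)<i$. The addresses are distinct. Each step reads its inputs in its first microstep and writes its outputs in its last.

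Use one box per microstep, and the network of Claim 3 with $2m\le2^h<4m$. The initial state, $\pi(1)$ and the zero records are constants. Give each vertex atoms for a record, and add rules that copy these atoms backward along an edge whose label has been derived. Box $i$ takes its state from box $i-1$ and its record from source $i$. It writes record $i$ at sink $i$ and supplies $\pi(i+1)$ to source $i+1$. There are $\tilde O(n)$ rules, each computable from its index in polylogarithmic time. The linear system consists of the corresponding inequalities (1).

Fix a run, and let $A_t$ be the closure of the correct input atoms of steps $1,\dots,t$. By Claim 3 and induction over the microsteps, each box in these steps receives exactly its correct inputs and derives exactly its correct outputs. The first box of step $t+1$ lacks an input, so neither it nor any later box derives an output.

Thus $A_t$ contains exactly the correct atom of each output bit of steps $1,\dots,t$. The indicator vector of the last closure proves part 1.

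Passing from $A_{t-1}$ to $A_t$ affects only polylogarithmically many boxes and paths. Hence $|A_t\setminus A_{t-1}|\le D$ for a bound $D=\mathrm{polylog}\,n$ that does not depend on the run.

Given any solution, let $\eta_t$ be the maximum of $1-z$ over the atoms $z\in A_t$. The atoms of $A_0$ are derived without inputs, so $\eta_0=0$. A correct input atom of step $t$ has $1-z\le e_t$. List the other new atoms of $A_t$ in order of derivation. By (1), each at most doubles the running maximum. Therefore
$$\eta_t\le2^D\max\{\eta_{t-1},e_t\},$$
and so $\eta_t\le\max_{t'\le t}2^{D(t-t'+1)}e_{t'}$. The error of an output of step $t$ equals $1-z$ for its correct atom $z\in A_t$. This proves part 2. ∎
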